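# The Access Time of Join Queries with Negations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct access structure returns the $k$-th answer of a query without storing all the answers. For a self-join free join query with negated atoms and a lexicographic order, Capelli, Carmeli, Irwin and Salvati identified a width $w$ which, under the Zero-Clique Conjecture, is the optimal preprocessing exponent for polylogarithmic access. We ask how long an access itself has to take. For a fixed self-join free query, deterministic access and space quasi-linear in the database size $N$, we prove without any conjecture that there are three regimes. If $w>1$, an access needs $\Omega(\log N/\log\log N)$ time. If $w=1$, the optimal access time is $\Theta(\log\log N)$, except for an explicit class of hierarchical orders, where $O(\log\log\log N)$ suffices. In particular, negation can increase the access time beyond that of every positive subquery. For every width, we also obtain lexicographic access in time $O(\log\log N)$ after $O(N^w)$ preprocessing, and constant access time if the algorithm may choose the order of the answers.

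## 1. Introduction

*Direct access* simulates a sorted array containing the answers of a query $Q$ over a database of size $N$. A preprocessing phase builds a data structure, from which an access phase retrieves the answer stored at any requested index. The task goes back to Bagan, Durand, Grandjean and Olive [BDGO08], who obtained constant access time for first-order queries over databases of bounded degree.

Over arbitrary databases, acyclic join queries admit linear preprocessing and $O(\log N)$ access time for a suitable order [CZB+20]. Carmeli et al. [CTG+23] characterised, under fine-grained hypotheses, the lexicographic orders for which quasi-linear preprocessing suffices. Bringmann, Carmeli and Mengel [BCM22] found the preprocessing exponent of every join query and lexicographic order, again with logarithmic access time.

Capelli, Carmeli, Irwin and Salvati [CCIS26] extended this to *signed* join queries, whose atoms may be negated. They consider the positive queries obtained by deleting some negative atoms and making the others positive. The largest exponent $w$ of these queries is the exponent of the signed query. For self-join free queries it is optimal under the Zero-Clique Conjecture.

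These results treat all polylogarithmic access times alike. Yet both algorithms of [CCIS26] pay for negation in the access phase. The first subtracts answer sets by nested binary searches, and takes time $O(\log^{2m+1}N)$ for $m$ negative atoms. The second builds a circuit on the bits of the variables, and takes time $O(\log^3N\log\log N)$. A remark in [CCIS26, Section 4.2] observes that van Emde Boas trees would make each decision in a circuit doubly logarithmic. This does not give doubly logarithmic access to the binarised circuit, where an access makes logarithmically many decisions. We are led to ask: *what is the optimal access time of a join query, and does negation change it?*

In this paper we sort all self-join free signed join queries and lexicographic orders into three classes, according to their access time with quasi-linear space. The examples below use the order $x\prec y\prec z$, and hierarchical orders are defined in Section 2.

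| Class | Examples | Access time |
|---|---|---|
| $w=1$, hierarchical | $R(x,y)\wedge S(x,z)$ | $O(\log\log\log N)$ |
| $w=1$, not hierarchical | $R(x,y)\wedge S(y,z)$; $\ \neg R(x,y)$ | $\Theta(\log\log N)$ |
| $w>1$ | $R(x,z)\wedge S(y,z)$; the triangle | $\Omega(\log N/\log\log N)$ |

The upper bounds use deterministic linear-time preprocessing. The lower bounds hold for deterministic access in the cell-probe model, whatever the preprocessing time. The three classes are thus provably distinct, although we determine the exact access time only in the second.

The boundary between $w=1$ and $w>1$ is the familiar one. To our knowledge, it has so far been established only under conjectures, even for positive queries. The conditional bounds exclude much larger access times, but they concern preprocessing time, whereas ours concern space. The boundary between the first two classes shows that negation has a cost: both positive subqueries of $\neg R(x,y)$ have constant access time, and $\neg R(x,y)$ does not.

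Our algorithm applies to every width. It gives lexicographic access in time $O(\log\log N)$ after $O(N^w)$ preprocessing, and in constant time after $O(N^{w+\varepsilon})$ preprocessing. If it may choose the order of the answers, it gives constant access time after $O(N^w)$ preprocessing. This last result removes the logarithmic access time of [CZB+20] for acyclic queries. It also strengthens the theorem of Frisk and Koutris [FK26], who obtain constant-delay enumeration with the same preprocessing time.

**Techniques and related work.** The reduction of [CCIS26] between signed and positive queries loses logarithmic factors, which would erase our lower bounds. We observe that it loses only a constant factor if counts have to be *certified* instead of computed. We then adapt the butterfly argument of Pătraşcu [Păt11], including his translation of butterfly edges into rectangles. Certificate versions of such bounds are due to Wang and Yin [WY14], and the range selection bound of Jørgensen and Larsen [JL11] is closely related. Cyclic queries require many butterflies at once, so we prove the statement that we need. The doubly logarithmic lower bound is a reduction from predecessor search [PT06].

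For the upper bounds, we replace binarisation by adding *default edges* to the ordered circuits of [CCIS26]. These play a role similar to the skip links used for enumeration in [ZFOK24, FK26]. As in [FK26] and in worst-case optimal joins [NRR13], we always expand the atom with the fewest values. Our search structures build on Willard's tries [Wil83], on the doubly exponential scales of distance-sensitive search [BDD+13], and on the weight classes used in random sampling [MVN03].

**Organisation of the paper.** Section 2 fixes the notation. Section 3 proves the lower bounds. Section 4 introduces default edges and solves direct access on the resulting circuits, and Section 5 compiles queries into them. Section 6 assembles the main theorems.

## 2. Preliminaries

**General notation.** We write $[m]=\{0,\dots,m-1\}$, and we index answers from $0$. Logarithms are binary.

**Queries.** A *signed join query* $Q$ is a conjunction of positive atoms $R(\mathbf x)$ and negative atoms $\neg R(\mathbf x)$, where $\mathbf x$ is a non-empty tuple of distinct variables. All queries are *self-join free*: no relation symbol occurs twice. The variables are $X=\{x_1\prec\dots\prec x_n\}$, and we let $X_{\ge i}=\{x_i,\dots,x_n\}$.

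A database consists of a non-empty domain $D=[|D|]$ and a relation $R_a\subseteq D^{\mathrm{var}(a)}$ for each atom $a$. Its size $N$ is $|D|$ plus its number of tuples. The *answers* are the tuples of $D^X$ that satisfy every atom. In the lexicographic order, $x_1$ is the most significant variable. An order on the answers is *grouped* if, for every $i$, the answers that agree on $x_1,\dots,x_i$ are consecutive. An access with an index out of range returns an error.

We add to $Q$ a positive *domain atom* $D(x)$ for every variable $x$, whose relation is always $D$. The other atoms are *ordinary*. A partial assignment *matches* an atom $a$, of either sign, if it agrees with some tuple of $R_a$ on their common variables.

**Width.** Let $P$ be a positive query. Two distinct variables are *adjacent* if they share an atom. The *bag* $B_i(P)$ consists of $x_i$ and of the earlier variables reachable from $x_i$ by a path whose inner vertices all come after $x_i$. Let $\iota(P)$ be the largest fractional edge cover number $\rho^*(B_i(P))$ of a bag by the atoms of $P$. We use the AGM bound [AGM13]: a join on variables $B$ of relations with at most $N$ tuples each has at most $N^{\rho^*(B)}$ tuples.

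For a set $M$ of negative atoms of $Q$, let $Q_M$ consist of the positive atoms of $Q$ and of the atoms of $M$ made positive. The *width* of $(Q,\prec)$ is
$$w=\max_M\ \iota(Q_M)\ \ge 1 .$$
This is the fractional signed hyperorder width of [CCIS26], whose elimination order is the reverse of $\prec$.

A *disruptive trio* consists of variables $x\prec y\prec z$ such that $z$ is adjacent to both $x$ and $y$, while $x$ and $y$ are not adjacent. We recall a standard fact [CTG+23, BCM22].

**Lemma 2.1.** *A positive query $P$ has $\iota(P)=1$ if and only if it has no disruptive trio and every clique of variables is contained in an atom.*

*Proof.* We have $\iota(P)=1$ exactly when each bag is contained in an atom. A clique or a trio lies in the bag of its last variable, which gives one direction.

Conversely, assume the two conditions. Take a shortest path witnessing that an earlier variable belongs to $B_i(P)$. If it had inner vertices, the $\prec$-last of them would form a trio with its two neighbours on the path. Hence $B_i(P)$ consists of $x_i$ and its earlier neighbours. These form a clique because there is no trio, so they lie in an atom. ∎

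**Hierarchical orders.** For a signed query, adjacency refers to the positive atoms only. The pair $(Q,\prec)$ is *hierarchical* if:

- **(H1)** any two distinct variables of a negative atom are adjacent;
- **(H2)** whenever $x\prec y\prec z$ and $y$ is adjacent to both $x$ and $z$, the variables $x$ and $z$ are adjacent.

For positive queries of width one, this is close to the notion of hierarchy-consistent order that governs direct access under updates [ACD26].

**Model of computation.** The query is fixed. Upper bounds are for the word RAM with $\Theta(\log N)$-bit words, multiplication and division. Radix sort orders $p$ records of $O(\log N)$ bits in time $O(p+N)$. We use two deterministic linear-space structures, with the usual precomputed constants that depend only on the word length.

- A *dictionary* on $p$ keys, with constant lookup time, can be built in time $O(p\log p)$ [HMP01].
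- A *fusion tree* on $p\le\mathrm{polylog}\,N$ keys, which returns the rank of any integer among the keys in constant time, can be built in time $O(p)$ [PT14].

Lower bounds are for the cell-probe model. For each $N$ and $D$, a *scheme* encodes the databases of size at most $N$ on domain $D$ in $S(N)$ cells of $O(\log N)$ bits. A deterministic access algorithm knows $N$, $D$ and the index, and reads at most $t(N)$ cells, where $t$ is non-decreasing. All computation is free. The scheme is *quasi-linear* if $S(N)\le N\,\mathrm{polylog}\,N$.

## 3. Unconditional lower bounds

This section proves the following theorem.

**Theorem 3.1.** *Consider a quasi-linear scheme for lexicographic direct access to a self-join free signed join query $Q$ with order $\prec$.*

1. *If $w>1$, then $t(N)=\Omega(\log N/\log\log N)$.*
2. *If $(Q,\prec)$ is not hierarchical, then $t(N)=\Omega(\log\log N)$.*

### 3.1. From signed access to positive counting

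Consider a problem with a set of inputs and a set of questions, and an encoding of each input in $S$ cells. For a given input, a set of cells *certifies* a question if every input whose encoding has the same contents in these cells has the same answer to that question. The problem has *$(S,t)$-certificates* if, for some encoding, every question on every input is certified by at most $t$ cells.

In *interval counting*, the input is a database and the question is a lexicographic interval of $D^X$. One has to return the number of answers in this interval.

**Lemma 3.2.** *Suppose that $(Q,\prec)$ has a scheme with $S$ cells and $t$ probes for the databases of size at most $N$ on domain $D$. For every set $M$ of negative atoms, interval counting for $Q_M$ on such databases has $(2^{|M|}S,\ 2^{|M|+2}t)$-certificates.*

*Proof.* We first treat $Q$ itself. Let $I$ be a non-empty interval. Suppose that $r$ answers precede $I$ and that $r'-r$ answers lie in $I$. Take the cells read on the indices $r-1,r,r'-1,r'$, omitting the index $-1$.

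Any database with the same contents in these cells gives the same outputs on these indices. Its answer of index $r-1$ precedes $I$, unless $r=0$. Its answer of index $r$ either does not exist or does not precede $I$. So it has exactly $r$ answers before $I$. Likewise it has exactly $r'$ answers before or in $I$. Thus $4t$ cells certify the count.

Now let $\mathbf D$ be a database for $Q_M$. For $M'\subseteq M$, let $\mathbf D_{M'}$ be the database for $Q$ that keeps the positive relations and those of $M'$, and makes the other negative relations empty. Expanding $\prod_{a\in M}(1-\mathbf 1[\tau|_{\mathrm{var}(a)}\notin R_a])$ gives, for every $\tau\in D^X$,
$$\mathbf 1[\tau\in Q_M(\mathbf D)]=\sum_{M'\subseteq M}(-1)^{|M'|}\,\mathbf 1[\tau\in Q(\mathbf D_{M'})].$$
We encode all the databases $\mathbf D_{M'}$ side by side, and take the union of their certificates for $I$. ∎

### 3.2. Path sums in butterflies

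Fix integers $b\ge2$ and $h,c\ge1$. We define a layered graph made of $c$ butterflies of degree $b$ and depth $h$.

For $0\le i\le h$, layer $i$ consists of the triples $(\kappa,\alpha,\beta)$ with $\kappa\in[c]$, $\alpha\in[b]^i$ and $\beta\in[b]^{h-i}$. The edges from layer $i-1$ to layer $i$ are the triples $(\kappa,\alpha,\beta)$ with $\alpha\in[b]^i$ and $\beta\in[b]^{h+1-i}$. The tail of an edge is obtained by deleting the last letter of $\alpha$, and its head by deleting the last letter of $\beta$.

Each layer has $V=cb^h$ vertices, and there are $E=hbV$ edges. Two consecutive layers induce $V/b$ disjoint copies of $K_{b,b}$. The *full paths*, from layer $0$ to layer $h$, correspond to the triples $(\kappa,u,v)$ with $u,v\in[b]^h$. Such a path uses the edge $(\kappa,\alpha,\beta)$ exactly when $\alpha$ is a prefix of $u$ and $\beta$ is a prefix of $v$.

In the *path sum* problem, the input is a set $A$ of edges and the question is a full path. One has to return the number of edges of the path that belong to $A$.

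**Lemma 3.3.** *Let cells have $\omega$ bits, and assume that $h\log b\le\omega$ and $b\ge9\omega^4$. If path sums have $(bE,t)$-certificates, then $t>h/6$.*

*Proof.* Clearly $t\ge1$. Suppose that $t\le h/6$.

A *routing* is a choice of a perfect matching between every two consecutive layers. It consists of $V$ disjoint full paths. The number of routings is $(b!)^{hV/b}\ge(b/e)^{hV}$. Since $eh\le b$, the number of sets of $tV$ cells is
$$\binom{bE}{tV}\le(eb^2h)^{tV}\le b^{3tV}\le b^{hV/2}.$$

Fix an input $A$. For each routing, some set of $tV$ cells certifies all its paths. Hence a single such set $C$ works for at least $(\sqrt b/e)^{hV}$ routings.

Let $F$ be the set of edges lying on a full path certified by $C$. A routing inside $F$ chooses an outgoing edge of $F$ at each of the $hV$ vertices outside the last layer. By the inequality of arithmetic and geometric means, there are at most $(|F|/(hV))^{hV}$ such routings. Therefore $|F|\ge hV\sqrt b/e$.

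A full path has $h$ edges. We can thus greedily choose $r\ge V\sqrt b/e$ certified paths, each containing an edge that lies on none of the previous ones. Their incidence vectors are linearly independent over $\mathbb Q$. Once the $r$ sums are prescribed, some $E-r$ coordinates of an input determine the others. So at most $2^{E-r}$ inputs have the same contents as $A$ in the cells of $C$.

This holds for each of the $2^E$ inputs, and there are at most $b^{hV/2}2^{tV\omega}$ choices of a set $C$ with its contents. Consequently
$$r\le\tfrac12Vh\log b+tV\omega\le V\omega^2 .$$
This contradicts $r\ge V\sqrt b/e\ge3V\omega^2/e$. ∎

### 3.3. Orders of width greater than one

All our reductions *plant* an instance on a set $Z$ of variables of a positive query $P$, as follows. For some ordinary atoms $a$, we specify a relation on $\mathrm{var}(a)\cap Z$. Every other ordinary atom receives the full relation $D^{\mathrm{var}(a)\cap Z}$. All these tuples are extended by $0$ on the variables outside $Z$.

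A variable outside $Z$ is *loose* if it occurs in no ordinary atom of $P$. The answers of $P$ are then the assignments of $Z$ that satisfy the specified relations, extended arbitrarily on the loose variables and by $0$ elsewhere.

**Lemma 3.4.** *Let $P$ be a positive query with $\iota(P)>1$. For all $b\ge2$ and $h\ge1$, there are an integer $c$ with $\log E=\Theta(h\log b)$, a domain $D$, and a map from edge sets $A$ to databases of size $O(E)$ on $D$, with the following property. Each path sum is a linear combination of two interval counts for $P$, whose intervals and coefficients do not depend on $A$.*

*Proof.* Let $\mathcal E$ be the set of the $hb^{h+1}$ pairs $(\alpha,\beta)$ that describe the edges of one butterfly. Identify $[b]^h$ with $[b^h]$ in lexicographic order. The words with prefix $\beta$ form an interval $[\mathrm{lo}(\beta),\mathrm{hi}(\beta))$.

Let $D=[2|\mathcal E|]$, and attach a pair $(\alpha_d,\beta_d)$ to each $d\in D$. The first half of $D$ lists $\mathcal E$ by non-decreasing $\mathrm{lo}(\beta)$. The second half lists it by non-decreasing $\mathrm{hi}(\beta)$. Call $d$ *active* for $(\kappa,u)$ if $(\kappa,\alpha_d,\beta_d)\in A$ and $\alpha_d$ is a prefix of $u$.

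Given $v$, the values $d$ of the first half with $\mathrm{lo}(\beta_d)\le v$ form an interval $J_v$. The values $d$ of the second half with $\mathrm{hi}(\beta_d)\le v$ form an interval $J'_v$. The sum of the path $(\kappa,u,v)$ is the number of active values in $J_v$ minus the number in $J'_v$. It therefore suffices to express the number of active values in an interval $J\subseteq D$ as a fixed multiple of an interval count. By Lemma 2.1, there are two cases.

*First case: there is a disruptive trio $x\prec y\prec z$.* Let $c=1$ and $Z=\{x,y,z\}$. Number the non-empty words of length at most $h$ by distinct elements of $D$. The atoms containing $x$ and $z$ receive
$$\{(u,\alpha): u\in[b]^h,\ \alpha\text{ is a non-empty prefix of }u\}.$$
The atoms containing $y$ and $z$ receive
$$\{(d,\alpha_d):(0,\alpha_d,\beta_d)\in A\}.$$
No atom contains both $x$ and $y$, so the database has size $O(|D|)=O(E)$.

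The values $x=u$ and $y=d$ extend to exactly one value of $z$ if $d$ is active, and to none otherwise. Consider the tuples of $D^X$ with $x=u$, with $y\in J$, and with $0$ on the other variables before $y$. They form a lexicographic interval. Its count is $|D|^q$ times the number of active values in $J$, where $q$ is the number of loose variables after $y$.

*Second case: some clique is not contained in an atom.* Let $Z=\{y_1\prec\dots\prec y_k\}$ be a minimal such clique, so that $k\ge3$. By minimality, there are ordinary atoms $a_1,a_2$ with $\mathrm{var}(a_i)\cap Z=Z\setminus\{y_i\}$.

Let $c=|D|^{k-2}$. We read the value of $y_1$ as $u$, the values of $(y_2,\dots,y_{k-1})$ as $\kappa$, and the value of $y_k$ as $d$. The atom $a_1$ requires that $(\kappa,\alpha_d,\beta_d)\in A$. The atom $a_2$ requires that $u\in[b^h]$ and that $\alpha_d$ be a prefix of $u$. Every atom misses a variable of $Z$, so every relation has at most $|D|^{k-1}=2E$ tuples.

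Fix $u$ and $\kappa$, set the other variables before $y_k$ to $0$, and let $y_k$ range over $J$. This again defines a lexicographic interval. Its count is $|D|^q$ times the number of active values in $J$, where $q$ is the number of loose variables after $y_k$. ∎

*Proof of Theorem 3.1(1).* Choose $M$ with $\iota(Q_M)>1$. Let $\gamma$ be an integer such that, for large $N$, the scheme uses at most $N\log^\gamma N$ cells of at most $\gamma\log N$ bits.

Apply Lemma 3.4 to $Q_M$ with $b=h^{2\gamma+9}$. The databases have size at most some $N_h=\Theta(E)$, and $\log N_h=\Theta(h\log h)$. For large $h$, cells of $\omega=h^2$ bits are wide enough for the scheme, and both assumptions of Lemma 3.3 hold. Moreover, $2^{|M|}S(N_h)=O(Eh^{2\gamma})$, which is at most $bE$ for large $h$. Lemmas 3.2 and 3.3 give
$$2^{|M|+2}\,t(N_h)>h/6=\Omega(\log N_h/\log\log N_h).$$
The bound extends to all large $N$, since $t$ is non-decreasing and $\log N_{h+1}=O(\log N_h)$. ∎

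### 3.4. Non-hierarchical orders

We use the following case of the predecessor lower bound of Pătraşcu and Thorup.

**Theorem 3.5** ([PT06]). *A deterministic cell-probe structure for predecessor search among $m$ keys from $[m^2]$, with $m\,\mathrm{polylog}\,m$ cells of $O(\log m)$ bits, needs $\Omega(\log\log m)$ probes.*

The bound also holds for computing the *rank* of an integer, that is, the number of keys not exceeding it. Indeed, one more probe in a sorted array then gives the predecessor.

*Proof of Theorem 3.1(2).* We encode $m$ keys in a database and an auxiliary table, both of size $O(m\log m)$. A rank will be obtained from one access and $O(1)$ further probes. Theorem 3.5 then gives the bound.

*First case: (H2) fails for $x\prec y\prec z$.* Cut $[m^2]$ just before each key and each multiple of $m$. This gives at most $2m$ intervals of length at most $m$. Cut each of them according to the binary expansion of its length. We obtain consecutive intervals $I_0,\dots,I_{p-1}$, with $m\le p=O(m\log m)$. Their lengths are powers of two, and the rank is constant on each of them. We tabulate these ranks.

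Let $D=[p]$, make all negative relations empty, and plant on $\{x,y,z\}$ in $Q_\emptyset$. The atoms containing $x$ and $y$ receive $\{(j,\log|I_j|):j\in[p]\}$. Those containing $y$ and $z$ receive $\{(i,r):i\le\log m,\ r<2^i\}$. No positive atom contains both $x$ and $z$, so the database has size $O(p)$.

The answers that are $0$ on all variables before $x$ form an initial segment. Exactly $|I_j|\,p^q$ of them have $x=j$, where $q$ is the number of loose variables after $x$. So the value of $x$ in the answer of index $kp^q$ identifies the interval containing $k$.

*Second case: (H1) fails for variables $x\prec y$ of a negative atom $a$.* Let $D=[3m]$ and plant full relations on $\{x,y\}$ in $Q_\emptyset$. They have size $O(m)$, because $x$ and $y$ are not adjacent. Make all negative relations other than $R_a$ empty.

Let $W$ be the number of assignments to the loose variables after $y$. Let $\delta\le W$ be the number of these assignments that are $0$ on $\mathrm{var}(a)$. For $i\in[m]$, let $im+l_1<\dots<im+l_r$ be the keys in $[im,(i+1)m)$, and put
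$$s_j=2l_j+\lceil(j-1)\delta/W\rceil .$$
These values are increasing and smaller than $3m$. For each $i$ and $j$, insert in $R_a$ the tuple with $x=i$, $y=s_j$ and $0$ elsewhere.

Let $U_i$ be the set of answers of $Q_\emptyset$ with $x=i$ and with $0$ on the other variables before $y$. Each value of $y$ accounts for $W$ tuples of $U_i$. The atom $a$ removes $\delta$ of them if this value is some $s_j$, and none otherwise. At least $2mW$ tuples survive, and they are consecutive answers of $Q$. For each $i$, we tabulate the index of the first survivor and the number of keys below $im$.

The number of survivors with $y<s_j$ is
$$s_jW-(j-1)\delta\ \in\ [\,2l_jW,\ (2l_j+1)W\,).$$
To rank $im+k$, where $k\in[m]$, access the survivor $\tau$ at offset $o=(2k+2)W-1$. If $l_j\le k$, at most $o$ survivors have $y\le s_j$, so $\tau(y)>s_j$. If $l_j>k$, more than $o$ survivors have $y<s_j$, so $\tau(y)<s_j$.

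The position of $\tau$ in $U_i$ is therefore $o+\delta\cdot|\{j:l_j\le k\}|$. This position can be computed from $\tau$ without any probe, which yields the rank. ∎

## 4. Direct access and circuits with default edges

### 4.1. Default edges

The decision gates of [CCIS26] list every value that they accept. We allow a gate to list some values and to delegate all the others. We represent Cartesian products by sets of gates.

An *ordered circuit with default edges* is an acyclic collection of gates. A gate $g$ has:

- a non-empty set of variables $\mathrm{var}(g)$, whose first element $x$ is its *decision variable*;
- a list $L(g)\subseteq D$;
- for each $d\in L(g)$, an *explicit edge*, leading to $\bot$ or to a set of gates whose variable sets partition $\mathrm{var}(g)\setminus\{x\}$;
- a *default edge*, leading to $\bot$ or to a set of gates whose variable sets partition $\mathrm{var}(g)$.

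The symbol $\bot$ computes the empty relation. A set of gates computes the product of their relations, so the empty set computes the relation containing only the empty tuple. A tuple $\tau$ on $\mathrm{var}(g)$ with $\tau(x)\in L(g)$ belongs to $\mathrm{rel}(g)$ if the target of the corresponding explicit edge contains the rest of $\tau$. A tuple $\tau$ with $\tau(x)\notin L(g)$ belongs to $\mathrm{rel}(g)$ if the target of the default edge contains $\tau$.

The *output* of the circuit is $\bot$ or a set of gates whose variable sets partition $X$. Its *size* is $\sum_g(1+|L(g)|)$, and its *depth* is the length of a longest path. We write $\mathrm{size}_g(d)$ for the number of tuples of $\mathrm{rel}(g)$ with $x=d$.

**Example 4.1.** Consider $A(x)\wedge B(y)\wedge\neg R(x,y)$, where $A=B=D$ and $R$ is the diagonal. This instance motivates binarisation in [CCIS26], because the circuit built without it has quadratic size. With default edges, each value $d$ of $x$ leads to a gate on $y$ with list $\{d\}$. Its explicit edge leads to $\bot$, and its default edge leads to a single shared gate computing $B$. The size is linear.

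**Theorem 4.2.** *Fix $0<\varepsilon\le1$. Consider an ordered circuit with default edges, of constant depth and size $s\le\mathrm{poly}(N)$, on a domain of size at most $N$. Its output relation admits direct access:*

- *(a) in lexicographic order, with preprocessing $O(s+N)$ and access time $O(\log\log N)$;*
- *(b) in lexicographic order, with preprocessing $O(sN^\varepsilon+N)$ and access time $O(1)$;*
- *(c) in lexicographic order, with preprocessing $O\big(s+N+\sum_g\sum_{d\in L(g)}\mathrm{size}_g(d)^\varepsilon\big)$ and access time $O(\log\log\log N)$, if every default edge leads to $\bot$;*
- *(d) in some grouped order, with preprocessing $O(s+N)$ and access time $O(1)$.*

The four statements use the same access algorithm. They differ in how an index is located among consecutive intervals.

### 4.2. Locating an index

Let $m_1,\dots,m_p$ be positive integers with sum $G\le\mathrm{poly}(N)$. They are the lengths of consecutive intervals partitioning $[G]$. To *locate* $k\in[G]$ is to find the interval containing it.

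**Lemma 4.3.** *For fixed $0<\varepsilon\le1$, an index can be located:*

- *(a) in time $O(\log\log N)$ after preprocessing $O(p)$;*
- *(b) in time $O(1)$ after preprocessing $O(pN^\varepsilon)$;*
- *(c) in time $O(\log\log\log N)$ after preprocessing $O(\sum_jm_j^\varepsilon)$;*
- *(d) in time $O(1)$ after preprocessing $O(p)$, if $m_1\le\dots\le m_p$.*

*Proof.* We treat (a)–(c) together. Let $\lambda=\lceil\log N\rceil^2$. If $p\le\lambda$, a fusion tree suffices. Otherwise, form groups of between $\lambda$ and $2\lambda$ consecutive intervals, and build a fusion tree for each group. It remains to locate $k$ among $q\le p/\lambda$ groups, of lengths $G_1,\dots,G_q$. The *keys* are the first points of the groups, together with $G$.

Choose integers $0=\ell_0<\dots<\ell_J$, stopping as soon as $2^{\ell_J}>G$. A *segment* of level $j$ is a subinterval of $[2^{\ell_J}]$ of the form $[r2^{\ell_j},(r+1)2^{\ell_j})$. Its *parent* is the segment of level $j+1$ containing it. A segment is *marked* if it contains a key. An unmarked segment that meets $[G]$ lies inside one group.

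We store in a dictionary all marked segments, and all unmarked segments inside $[G]$ whose parent is marked. With each stored segment that is unmarked or of level $0$, we record its group, if it has one.

The segments containing $k$ are marked from some level upwards. Binary search finds this level with $O(1+\log J)$ lookups. If it is $0$, we know the group of $k$. Otherwise the segment containing $k$ one level below is stored, and it gives the group.

There are $O(qJ)$ marked segments. An unmarked segment of level $j$ fits in group $i$ only if $2^{\ell_j}\le G_i$. If its parent is marked, that parent contains one of the two keys delimiting the group. So group $i$ contains at most
$$\sum_{j:\ 2^{\ell_j}\le G_i}2\cdot2^{\ell_{j+1}-\ell_j}\tag{1}$$
stored unmarked segments. Listing the entries and building the dictionary take time $O(\log N)$ per entry.

For (a), take $\ell_j=j$. Then $J=O(\log N)$, and the construction takes time $O(q\log^2N)=O(p)$.

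For (b), take $\ell_j=j\lceil\varepsilon\log N\rceil$. Then $J=O(1)$, and the construction takes time $O(qN^\varepsilon\log N)=O(pN^\varepsilon)$.

For (c), take $\ell_{j+1}=\ell_j+1+\lfloor\varepsilon\ell_j/2\rfloor$. Then $J=O(\log\log N)$, and the sum (1) is $O(G_i^{\varepsilon/2})$. The construction takes time
$$O\Big(\sum_i\big(G_i^{\varepsilon/2}\log N+\log^2N\big)\Big)=O\Big(\sum_i(G_i^\varepsilon+\lambda)\Big)=O\Big(\sum_jm_j^\varepsilon\Big).$$
The last step uses the subadditivity of $u\mapsto u^\varepsilon$ and the inequality $q\lambda\le p$.

For (d), the intervals with the same value of $\lfloor\log m_j\rfloor$ are consecutive. They form $O(\log N)$ classes, among which a fusion tree locates $k$. In the class of value $r$, tabulate the interval containing each offset that is a multiple of $2^r$. This table has at most two entries per interval. All intervals of the class have length at least $2^r$. So rounding the offset of $k$ down to a multiple of $2^r$ leads to the right interval or to the one just before it. ∎

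### 4.3. Precomputation

We equip every gate $g$ with a total order $<_g$ on $D$. Let $\mathrm{pos}_g(d)$ be the number of values before $d$ in this order, and let
$$\mathrm{start}_g(d)=\sum_{d'<_gd}\mathrm{size}_g(d').$$

If the default edge of $g$ leads to a set of gates, exactly one of them has the same decision variable as $g$. Call it the *fallback* $f$ of $g$. Let $\mu$ be the product of the cardinalities of the relations of the other gates in the set. If the default edge leads to $\bot$, let $\mu=0$, and let $f$ be a dummy gate with the natural order and the empty relation. In both cases,
$$\mathrm{size}_g(d)=\mu\cdot\mathrm{size}_f(d)\qquad\text{for }d\notin L(g).\tag{2}$$

Cut $(D,<_f)$ into *pieces*. These are the singletons $\{d\}$ with $d\in L(g)$, and the *runs*, which are the maximal intervals disjoint from $L(g)$. There are at most $2|L(g)|+1$ pieces. The *weight* of a piece is the sum of $\mathrm{size}_g$ over it.

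The order $<_g$ places the pieces one after another and keeps $<_f$ inside each piece. We use one of two layouts for the whole circuit.

- The *natural layout* leaves the pieces in place. By induction, every $<_g$ is then the natural order of $D$.
- The *sorted layout* arranges the pieces by non-decreasing weight.

If $d$ lies in a run with first element $d_0$, then
$$\begin{aligned}\mathrm{pos}_g(d)&=\mathrm{pos}_g(d_0)+\mathrm{pos}_f(d)-\mathrm{pos}_f(d_0),\\ \mathrm{start}_g(d)&=\mathrm{start}_g(d_0)+\mu\,\big(\mathrm{start}_f(d)-\mathrm{start}_f(d_0)\big).\end{aligned}\tag{3}$$

To *annotate* $g$ is to store $|\mathrm{rel}(g)|$, $\mu$, and five numbers for each piece. These are its weight and the values of $\mathrm{pos}_f$, $\mathrm{start}_f$, $\mathrm{pos}_g$ and $\mathrm{start}_g$ at its first element.

**Lemma 4.4.** *For either layout, all gates can be annotated in time $O(s+N)$.*

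*Proof.* We first show how to evaluate $\mathrm{pos}_g(d)$, $\mathrm{start}_g(d)$ and $\mathrm{size}_g(d)$ on a batch of $O(s)$ pairs $(g,d)$, when these gates and their descendants are annotated.

Recursively evaluate the batch of pairs $(f,d)$, where $f$ is the fallback of $g$. This is immediate for dummy gates. Sort the pairs together with the pieces, by gate and then by $\mathrm{pos}_f$. A scan finds the piece containing each $d$. For a listed value the result is stored, and for a run it follows from (2) and (3). The recursion has constant depth, so the batch takes time $O(s+N)$.

We now annotate the gates by increasing height, treating all gates of the same height together. Evaluate the batch of all pairs $(f,d)$ with $d\in L(g)$, and sort it by $g$ and then by $\mathrm{pos}_f(d)$.

The run following a listed value $d$, if there is one, begins at position $\mathrm{pos}_f(d)+1$ and at offset $\mathrm{start}_f(d)+\mathrm{size}_f(d)$. It ends where the next listed value begins. An initial run begins at position and offset $0$. A final run ends at position $|D|$ and offset $|\mathrm{rel}(f)|$. With (2), this gives the length and the weight of every run.

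The weight of a listed value is $0$ or a product of cardinalities that are already known. For the sorted layout, one more radix sort arranges the pieces. Prefix sums then give $\mathrm{pos}_g$, $\mathrm{start}_g$ and $|\mathrm{rel}(g)|$. There are constantly many heights, and each takes time $O(s+N)$. ∎

Finally, for each gate, we build a structure of Lemma 4.3 on the non-zero weights of its pieces, taken in the order $<_g$.

### 4.4. Direct access

**Lemma 4.5.** *Given a gate $g$ and $k<|\mathrm{rel}(g)|$, a constant number of locations and arithmetic operations suffices to find:*

- *the value $d$ with $\mathrm{start}_g(d)\le k<\mathrm{start}_g(d)+\mathrm{size}_g(d)$;*
- *the number $\mathrm{start}_g(d)$;*
- *a set of gates, depending only on $g$ and $d$, that computes the extensions of $d$ in $\mathrm{rel}(g)$.*

*Proof.* Locate $k$ among the pieces of $g$. If the piece is a listed value, everything is stored. If it is a run with first element $d_0$, then $\mu>0$, and we recurse on the fallback $f$ with the index
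$$\mathrm{start}_f(d_0)+\big\lfloor(k-\mathrm{start}_g(d_0))/\mu\big\rfloor .$$
By (2) and (3), this call returns the right value $d$, and (3) gives $\mathrm{start}_g(d)$. To the returned set we add the gates of the default edge other than $f$. The recursion has constant depth. ∎

*Proof of Theorem 4.2.* First check that $k$ is smaller than the cardinality of the output relation. Before assigning $x_i$, we maintain a set $F$ of gates whose variable sets partition $X_{\ge i}$. It computes the extensions of the current prefix, and $k$ is the index sought among these extensions. Initially $F$ is the output.

Let $g\in F$ be the gate containing $x_i$, which is necessarily its decision variable. Let $\nu$ be the product of the cardinalities of the relations of the other gates of $F$. Each value $d$ of $x_i$ has $\nu\cdot\mathrm{size}_g(d)$ extensions. We therefore apply Lemma 4.5 to $g$ and $\lfloor k/\nu\rfloor$. We assign the resulting value $d$ to $x_i$, subtract $\nu\cdot\mathrm{start}_g(d)$ from $k$, and replace $g$ by the returned set. This preserves the invariant.

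The set $F$ depends only on the prefix. The algorithm thus gives direct access for the following order: two tuples are compared at their first difference, using $<_g$ for the gate $g$ reached by their common prefix. This order is grouped, and it is lexicographic for the natural layout.

An access makes constantly many locations. Statements (a)–(c) follow from the corresponding parts of Lemma 4.3 with the natural layout. In (c), all runs have weight $0$, so only listed values contribute to the cost. Statement (d) follows from Lemma 4.3(d) with the sorted layout. ∎

## 5. From signed join queries to circuits with default edges

**Theorem 5.1.** *Let $(Q,\prec)$ have width $w$. Given a database of size $N$, one can build in time $O(N^w)$ an ordered circuit with default edges that computes the answers of $Q$. It has constant depth and size $O(N^w)$. If $Q$ is positive, all its default edges lead to $\bot$.*

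As in the exhaustive DPLL procedure of [CCIS26], we discard the negative atoms that are already satisfied and split the remaining atoms into connected components. The difference is that a gate branches only on the values of one atom.

### 5.1. The construction

Let $K$ be a set of atoms and let $Y=\mathrm{var}(K)\cap X_{\ge i}$. We call $K$ an *$i$-component* if:

- $x_i\in Y$, and every atom of $K$ meets $Y$;
- $K$ contains every positive atom that meets $Y$;
- the sets $\mathrm{var}(a)\cap Y$, for $a\in K$, form a connected hypergraph.

A *state* is a triple $(i,K,\sigma)$, where $K$ is an $i$-component and $\sigma$ assigns $\mathrm{var}(K)\setminus Y$. We require that $\sigma$ match every atom of $K$ and every positive atom of $Q$. The gate of this state has variable set $Y$. It will compute the assignments of $Y$ that, together with $\sigma$, satisfy $K$.

For each atom $a\in K$ containing $x_i$, let
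$$L_a=\{d\in D:\ \sigma[x_i\gets d]\text{ matches }a\}.$$
There is at least one such atom, namely $D(x_i)$. Each $L_a$ is non-empty, because $\sigma$ matches $a$. The *pivot* is an atom $a$ that minimises $|L_a|$, and the list $L$ of the gate is $L_a$.

The edges use an operation $\mathrm{split}(K',j,\sigma')$. It discards the atoms of $K'$ that have no variable in $X_{\ge j}$, and partitions the others into classes connected through variables of $X_{\ge j}$. For each class $K''$, it returns the triple $(j'',K'',\sigma'|_{\mathrm{var}(K'')})$, where $x_{j''}$ is the first variable of $K''$ in $X_{\ge j}$.

- **Explicit edges.** For $d\in L$, let $\sigma'=\sigma[x_i\gets d]$. The edge leads to $\bot$ if $\sigma'$ fails to match a positive atom containing $x_i$. It also leads to $\bot$ if $\sigma'$ matches a negative atom of $K$ whose variables are all assigned. Otherwise it leads to $\mathrm{split}(K',i+1,\sigma')$, where $K'$ is the set of atoms of $K$ that $\sigma'$ matches.
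- **Default edge.** It leads to $\bot$ if the pivot $a$ is positive, and to $\mathrm{split}(K\setminus\{a\},i,\sigma)$ if it is negative.
- **Output.** It is $\bot$ if some positive relation is empty. Otherwise it is $\mathrm{split}(K_0,1,\langle\rangle)$, where $K_0$ is the set of atoms with a non-empty relation and $\langle\rangle$ is the empty assignment.

**Lemma 5.2.** *These rules define a circuit of constant depth that computes the answers of $Q$.*

*Proof.* No positive atom with an unassigned variable is ever discarded. Hence every class returned by a split is a component. Thanks to the domain atoms, no unassigned variable disappears, so the variable sets form the required partitions.

Assigning $x_i$ does not affect whether an atom without $x_i$ is matched, and a restriction of a matching assignment still matches. So the returned triples are states.

Along every edge the set $K$ shrinks: an explicit edge discards $D(x_i)$, and a default edge discards the pivot. The depth is therefore constant, and we can prove correctness by induction on $|K|$.

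An unmatched positive atom is false under every extension, and an unmatched negative atom is true under every extension. A fully assigned, matched atom is true if it is positive and false if it is negative. This justifies the explicit edges and the output. For $d\notin L$, the pivot is unmatched by $\sigma[x_i\gets d]$, which justifies the default edge. Finally, different classes of a split share no unassigned variable, so their solutions combine by Cartesian product. ∎

### 5.2. Complexity of the construction

**Lemma 5.3.** *For each $i$-component $K$, the lists of the states $(i,K,\sigma)$ have total length at most $N^w$.*

*Proof.* Let $M$ be the set of negative atoms of $K$. In $Q_M$, the set $Y$ is the connected component of $x_i$ within $X_{\ge i}$, and $K$ is the set of atoms meeting $Y$. Hence
$$B:=(\mathrm{var}(K)\setminus Y)\cup\{x_i\}=B_i(Q_M),$$
and $\rho^*(B)\le w$.

For each atom $a$ of $Q_M$ that meets $B$, let $R'_a$ be the projection of $R_a$ on $\mathrm{var}(a)\cap B$. If $a$ contains $x_i$, we modify this projection: in each group of tuples that agree outside $x_i$, we renumber the values of $x_i$ as $0,1,2,\dots$. In all cases $|R'_a|\le N$.

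Consider a state $(i,K,\sigma)$ with list $L$, and an integer $r\in[|L|]$. We claim that $\sigma[x_i\gets r]$ belongs to the join of the relations $R'_a$. For an atom without $x_i$, this holds because $\sigma$ matches it. An atom $a$ containing $x_i$ belongs to $K$, and $r<|L|\le|L_a|$ by the choice of the pivot. This proves the claim.

Distinct pairs $(\sigma,r)$ give distinct tuples, so the AGM bound proves the lemma. ∎

*Proof of Theorem 5.1.* There are constantly many pairs $(i,K)$, and lists are non-empty. By Lemma 5.3, the circuit has size $O(N^w)$.

We build it from the output, processing the pairs $(i,K)$ by decreasing $|K|$. For each pair, sort the assignments $\sigma$ requested by the output and by the edges already built, and create one gate for each distinct assignment. Sorting these assignments together with the projections of the relations on $\{x_1,\dots,x_i\}$ gives the lengths $|L_a|$, and hence the pivots.

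Next, write out the pairs $(\sigma,d)$ with $d\in L$. Sorting them together with the same projections determines which atoms they match, and hence their edges. All these steps take time $O(N^w)$ by radix sort. If $Q$ is positive, every pivot is positive, so every default edge leads to $\bot$. ∎

## 6. The access time of signed join queries

Combining Theorem 5.1 with parts (a), (b) and (d) of Theorem 4.2 gives our general upper bounds.

**Theorem 6.1.** *Let $Q$ be a fixed signed join query, let $\prec$ be an order of width $w$, and let $\varepsilon>0$. There are deterministic direct access algorithms:*

1. *for the lexicographic order, with preprocessing $O(N^w)$ and access time $O(\log\log N)$;*
2. *for the lexicographic order, with preprocessing $O(N^{w+\varepsilon})$ and access time $O(1)$;*
3. *for a grouped order that depends on the database, with preprocessing $O(N^w)$ and access time $O(1)$.*

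**Remark 6.2.** As in [CCIS26], Theorem 6.1 extends to conjunctive queries whose free variables form a prefix of $\prec$. A gate whose decision variable is quantified contains only quantified variables, and Lemma 4.4 tells us whether its relation is empty. If it is, replace every set containing the gate by $\bot$. Otherwise delete the gate from these sets. Then remove the quantified variables from the remaining gates. Projection commutes with products and with decisions on free variables, so the new circuit computes the projected answers.

For hierarchical orders of width one, a value with many extensions must itself occur in many tuples of the database. These tuples pay for the larger structure of Lemma 4.3(c).

**Proposition 6.3.** *If $w=1$ and $(Q,\prec)$ is hierarchical, then lexicographic direct access is possible with preprocessing $O(N)$ and access time $O(\log\log\log N)$.*

*Proof.* By (H1) and Lemma 2.1 applied to $Q_\emptyset$, the variables of each negative atom $a$ are contained in a positive atom $a'$. Replace $a$ by a new positive atom on $\mathrm{var}(a')$, holding the tuples of $R_{a'}$ that satisfy $a$. This takes linear time and preserves the answers, the adjacency relation and the width. We may thus assume that $Q$ is positive.

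Let $\Gamma[x]$ consist of $x$ and its neighbours. We claim that
$$\text{if }x\prec y\text{ are adjacent, then }\Gamma[y]\subseteq\Gamma[x].\tag{4}$$
Indeed, let $z\ne x$ be a neighbour of $y$. If $z\succ y$, then $z$ is adjacent to $x$ by (H2). If $z\prec y$, then $z$ is adjacent to $x$ because there is no disruptive trio.

For each $i$, the positive query $Q$ has a single $i$-component. Let $Y$ be its set of variables in $X_{\ge i}$, and let $B=B_i(Q)$. By (4) and induction along a path from $x_i$ inside $Y$, every $y\in Y$ satisfies $\Gamma[y]\subseteq\Gamma[x_i]$. Since $B$ is a clique, (4) also gives $\Gamma[x_i]\subseteq\Gamma[x]$ for every $x\in B$. Hence $B\cup\{y\}$ is a clique for each $y\in Y$. By Lemma 2.1, it is contained in some atom $a_y$.

Let $g$ be the gate of a state $(i,K,\sigma)$, and let $d\in L(g)$. Write $n_y(\sigma,d)$ for the number of tuples of $R_{a_y}$ whose restriction to $B$ is $\sigma[x_i\gets d]$. In the tuples of $\mathrm{rel}(g)$ with $x_i=d$, the variable $y$ takes at most $n_y(\sigma,d)$ values. Since $|Y|\le n$,
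$$\mathrm{size}_g(d)^{1/n}\le\Big(\prod_{y\in Y}n_y(\sigma,d)\Big)^{1/n}\le\sum_{y\in Y}n_y(\sigma,d).$$
For fixed $i$ and $y$, the numbers $n_y(\sigma,d)$ count disjoint subsets of $R_{a_y}$. Consequently
$$\sum_g\sum_{d\in L(g)}\mathrm{size}_g(d)^{1/n}=O(N).$$
Theorem 4.2(c) with $\varepsilon=1/n$ concludes the proof. ∎

Theorem 3.1, Theorem 6.1(1) and Proposition 6.3 together give the classification.

**Theorem 6.4.** *Let $Q$ be a fixed self-join free signed join query, and let $\prec$ be an order of width $w$. With quasi-linear space, the optimal time of deterministic lexicographic direct access is:*

1. *$O(\log\log\log N)$ if $w=1$ and $(Q,\prec)$ is hierarchical;*
2. *$\Theta(\log\log N)$ if $w=1$ and $(Q,\prec)$ is not hierarchical;*
3. *$\Omega(\log N/\log\log N)$ if $w>1$.*

*The upper bounds hold on the word RAM with deterministic linear-time preprocessing. The lower bounds hold in the cell-probe model with unrestricted preprocessing time.*

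**Example 6.5.** The query $\neg R(x,y)$ has width one and violates (H1), so its access time is $\Theta(\log\log N)$. Its two positive subqueries compute $D^2$ and $R$. They are accessed in constant time, by a division and by a sorted array respectively. So the hardest positive subquery, which determines the preprocessing exponent in [CCIS26], does not determine the access time.

## 7. Conclusion and future work

Measuring the access time below the logarithmic scale separates width one from larger widths without any conjecture. It also divides the orders of width one into two classes. For orders of width one, the super-constant lower bound is due to the lexicographic requirement, since a grouped order always allows constant access time.

Theorem 6.4 leaves the first class unresolved. Some of its members, such as a single positive atom, have constant access time, and we have no super-constant lower bound for any of them.

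**Open Question 7.1.** *Does $R(x,y)\wedge S(x,z)$, with the order $x\prec y\prec z$, admit constant access time with quasi-linear space?*

For $w>1$, we do not know which queries admit constant-time lexicographic access after $O(N^w)$ preprocessing. Our lower bounds also use the lexicographic order in an essential way. It would be interesting to prove an unconditional lower bound for the triangle query when the order of the answers is free.
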